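\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Double Traversals in Interior Subaisles:\\
Exclusion Rules for Multi-Block Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An order picker must visit a given set of warehouse locations along a
shortest closed route. In a rectangular warehouse with at least two
non-empty aisles, it is known that such a route need not traverse any
subaisle of the first or last block twice. Under the same hypothesis, we
extend this result to the interior blocks. We define a conflict between
two interior subaisles of adjacent aisles by comparing the gaps between
picks with the aisle spacing, and prove that double traversals can be
excluded simultaneously from any conflict-free set of subaisles. They can
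thus always be excluded from the boundary blocks together with every second
aisle. They can be excluded everywhere unless two neighboring subaisles of
an interior block both have all gaps shorter than the distance between
them. A matching construction determines, for every rectangular layout,
exactly which sets can be excluded for all such pick lists. With three or
more equally spaced aisles, blocks at least as long as the spacing, and a
depot on the front cross-aisle, it also shows that every conflict forces a
double traversal for some choice of the surrounding picks and the depot.
\end{abstract}

\section{Introduction}
\label{introduction}

In the order picking problem, a picker leaves a depot, collects a list of
items and returns, travelling as little as possible. Exact dynamic programs
are available for rectangular warehouses with one block
\cite{ratliff}, two blocks \cite{roodbergen} and any number of blocks
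\cite{pansart}. They choose one of six edge configurations in each
subaisle, and one of the six is a double traversal. Revenant, Cambazard and
Catusse \cite{revenant} showed that this configuration can be dropped when
there is one block. They also gave larger instances in which it is
unavoidable, and suggested restricting the places where it can occur.

Several restrictions are known. For a two-block model, Zhang and Gao
\cite{zhang} excluded repeated traversals from all subaisles but one. Dunn
et al.\ \cite{connecting} proved that, for any number of blocks, double
traversals are not needed to link travel in different cross-aisles. The
closest result to ours is that of Dunn et al.\ \cite{boundary}, who
excluded double traversals from the first and last blocks whenever at least
two aisles are non-empty. This covers all of a single-block or two-block
layout, which is also the setting of the later methods in
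\cite{modified,formulations}. It does not cover any subaisle of an interior
block, and \cite{boundary} asks which double traversals are necessary
there.

This paper extends the boundary theorem to interior subaisles without adding
a hypothesis. We give an explicit inequality under which two interior
subaisles of adjacent aisles are said to conflict, and show that double
traversals can be excluded from every set containing no conflicting pair
(Theorem~\ref{thm:main}). We then construct pick lists for which every
minimal route doubles one of two prescribed subaisles
(Theorem~\ref{thm:forced}). Together these results identify all the sets
that can replace the boundary subaisles in the theorem of \cite{boundary}.
With three or more aisles, they are exactly the sets whose interior members
do not occupy two adjacent aisles (Corollary~\ref{cor:all}). If the aisles
are also equally spaced, the blocks are long enough and the depot is at the
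front, the conflict condition remains exact when the nearby picks are
prescribed, or when all aisles share a fixed pattern of storage positions
(Corollaries~\ref{cor:local} and~\ref{cor:storage}).

These rules can be applied before a dynamic program or a
configuration-based integer program \cite{goeke} is solved. With $m$ aisles
and $K\ge3$ blocks, the number of subaisles that must keep the double
traversal drops from $(K-2)m$ to at most $(K-2)\lfloor m/2\rfloor$, without
looking at the order. Once the order is known, it may drop to zero. For
example, if blocks are 30\,m long and aisles are 3\,m apart, an order with
two or more non-empty aisles needs no double traversal unless two
neighboring subaisles each hold at least ten pick locations.

\section{Prerequisites}
\label{prerequisites}

We use the model of \cite{connecting,boundary}. A rectangular warehouse has
vertical aisles at positions $x_1<\dots<x_m$ and horizontal cross-aisles at
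heights $y_0<\dots<y_K$, with cross-aisle $0$ at the front. The spacings
are arbitrary unless stated otherwise. Aisle $i$ meets cross-aisle $t$ at
the intersection $v_{i,t}$. Block $b$ lies between cross-aisles $b-1$ and
$b$ and has length $h_b=y_b-y_{b-1}$. The part of aisle $i$ in block $b$ is
the subaisle $(i,b)$. It is a \emph{boundary} subaisle if $b\in\{1,K\}$,
and an \emph{interior} subaisle otherwise.

A pick list is a finite set $P$ of points on the aisles. It consists of
items, which lie strictly inside subaisles, and a depot, which may be an
intersection. An aisle is non-empty if it meets $P$. \emph{All pick lists
in this paper have at least two non-empty aisles.}

The graph $G$ has the intersections and the points of $P$ as vertices, and
its edges join consecutive vertices along aisles and cross-aisles. As in
\cite{ratliff}, closed routes correspond to \emph{tour subgraphs}, or
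\emph{tours} for short. These are the connected multigraphs made of copies
of edges of $G$ that contain $P$ and have all degrees even. We write $|T|$
for the length of a tour $T$, call a shortest tour \emph{minimal}, and
count edges with multiplicity. Two standard facts will be used.

\begin{itemize}
\item[(T1)] Every cut of a tour contains an even number of edges, and at
least two if both sides contain vertices of the tour. In particular, the
multiplicities of the edges of one subaisle have the same parity.
\item[(T2)] In a minimal tour, no edge has multiplicity above two, and no
edge of multiplicity two lies on a cycle of $G$ whose edges are all used.
A vertex that meets only two copies of one edge belongs to $P$.
\end{itemize}

Fact (T1) follows from connectivity and even degrees. If any part of (T2)
failed, two copies of an edge could be deleted.

A subaisle is \emph{single} if all its edges have multiplicity one, and
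\emph{double} if they all have multiplicity two. In a minimal tour, any
other subaisle has exactly one unused edge and two copies of each remaining
edge, since two unused edges would cut off a point of $P$. A set $S$ of
subaisles is \emph{excludable} for a pick list if some minimal tour has no
double subaisle in $S$. The result that we extend can now be stated.

\begin{thm}[Dunn et al.\ \cite{boundary}]
\label{thm:boundary}
For every pick list with at least two non-empty aisles, the set of boundary
subaisles is excludable.
\end{thm}

Our basic tool is the transformation $T\to T'$ of \cite{connecting}.
Suppose that $(i,b)$ is double and that a horizontal edge of $T$ joins one
of its ends to an adjacent aisle $j$. This edge, the subaisles $(i,b)$ and
$(j,b)$, and the \emph{opposite} horizontal edge bound a rectangle. The
transformation removes one copy of $(i,b)$ and one copy of the given
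horizontal edge, and adds one copy of $(j,b)$ and one copy of the opposite
edge. Length and degree parities are unchanged, and three sides of the
rectangle are present afterwards. Hence $T'$ is a tour with $|T'|=|T|$.

Call a minimal tour \emph{reduced} if it has the fewest double subaisles
among all minimal tours. Decreasing this number is the method of
\cite{revenant}. The first lemma restates observations from the case
analysis in \cite{connecting} for reduced tours.

\begin{lem}
\label{lem:step}
Let $T$ be reduced, let $(i,b)$ be double, and let a horizontal edge of $T$
join an end of $(i,b)$ to aisle $j$. Then $(j,b)$ is single in $T$ and
double in $T'$, and $T'$ is reduced. In $T$, the given horizontal edge has
multiplicity one and the opposite edge is unused.
\end{lem}

\begin{proof}
The tour $T'$ is minimal and uses every edge of $(j,b)$, so this subaisle is
single or double in $T'$. If it were single, $T'$ would have fewer double
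subaisles than $T$. This proves the first assertion. If the given
horizontal edge had multiplicity two, then $T'$ would use all four sides of
the rectangle, one of them double. If $T$ used the opposite edge, the same
would be true of $T$. Both contradict (T2).
\end{proof}

A \emph{run} is a maximal sequence of consecutive double subaisles in one
aisle. The next two lemmas show that a run can be moved to an adjacent
aisle one subaisle at a time (Fig.~\ref{fig:slide}(a) and (b)).

\begin{lem}
\label{lem:run}
Every run of a minimal tour contains an end of a horizontal edge of the
tour.
\end{lem}

\begin{proof}
Suppose not. By parity, a subaisle that continues the run at either end is
not single. It is not double either, so it has an unused edge. The
component containing the run then lies in one aisle. This is impossible,
because the tour is connected and two aisles are non-empty.
\end{proof}

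\begin{lem}
\label{lem:slide}
Let $T$ be reduced and let $p<q$. Suppose that $(i,p+1),\dots,(i,q)$ are
double and that $T$ contains the horizontal edge $v_{i,p}v_{j,p}$.
\begin{itemize}
\item[(i)] The subaisles $(j,p+1),\dots,(j,q)$ are single in $T$. The
transformation towards aisle $j$ can be applied to $(i,p+1),\dots,(i,q)$ in
turn. This gives reduced tours $T=T_p,T_{p+1},\dots,T_q$, where $T_t$
contains $v_{i,t}v_{j,t}$.
\item[(ii)] For $p<t<q$, no horizontal edge of $T$ meets $v_{i,t}$ or
$v_{j,t}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:step} by induction, since each step
adds the horizontal edge needed for the next.

For (ii), note that $T_{t-1}$ agrees with $T$ on cross-aisle $t$.
Lemma~\ref{lem:step}, applied to $T_{t-1}$, therefore shows that $T$ does
not use $v_{i,t}v_{j,t}$. One step adds this edge and the next removes it,
so $T_q$ also agrees with $T$ on cross-aisle $t$. Now $v_{i,t}$ lies between
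two double subaisles of $T$, and $v_{j,t}$ lies between two double
subaisles of $T_q$. The other horizontal edge at either vertex, if there is
one, thus has even multiplicity. By Lemma~\ref{lem:step} that multiplicity
is zero.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick, font=\small,
  dbl/.style={double, double distance=3pt}]
\foreach \s in {0,3.6,7.2}{
  \foreach \y in {0,1.5,3}{
    \draw[gray,thin,dotted] (\s-0.3,\y)--(\s+1.7,\y);}
  \node at (\s,-0.35) {$j$};
  \node at (\s+1.4,-0.35) {$i$};}
\node at (-0.7,0) {$p$};
\node at (-0.7,1.5) {$t$};
\node at (-0.7,3) {$q$};
\draw[dbl] (1.4,0)--(1.4,3);
\draw (0,3)--(0,0)--(1.4,0);
\draw[dbl] (3.6,0)--(3.6,1.5);
\draw[dbl] (5,1.5)--(5,3);
\draw (3.6,3)--(3.6,1.5)--(5,1.5)--(5,0);
\draw[dbl] (8.6,0)--(8.6,0.45);
\draw[dbl] (8.6,1.05)--(8.6,1.5);
\draw[dbl] (7.2,1.5)--(7.2,1.95);
\draw[dbl] (7.2,2.55)--(7.2,3);
\draw (8.6,0)--(7.2,0)--(7.2,1.5)--(8.6,1.5)--(8.6,3)--(7.2,3);
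\node at (0.7,-0.95) {(a) $T$};
\node at (4.3,-0.95) {(b) $T_t$};
\node at (7.9,-0.95) {(c) $\widehat T$};
\end{tikzpicture}
\caption{Aisles $i$ and $j$ between cross-aisles $p$ and $q$.
(a) The situation of Lemma~\ref{lem:slide}.
(b) The tour of equal length obtained after $t-p$ transformations.
(c) The rerouting used for Theorem~\ref{thm:main}, which adds two
horizontal edges and skips one gap in each aisle.}
\label{fig:slide}
\end{figure}

We need the conclusion of Theorem~\ref{thm:boundary} for every reduced
tour, so we prove it in that form. The idea of transforming in both
directions, and using the fact that there is only one depot, comes from
\cite{boundary}.

\begin{lem}
\label{lem:boundary}
No reduced tour has a double boundary subaisle.
\end{lem}

\begin{proof}
By symmetry it suffices to consider block $K$. Whenever $(i,K)$ is double
in a reduced tour, parity and Lemma~\ref{lem:step} show that $v_{i,K}$
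meets either no horizontal edge or one on each side.

Suppose that some reduced tour has a double subaisle in block $K$. By
Lemma~\ref{lem:run}, its run meets a horizontal edge. If that edge is below
cross-aisle $K$, apply Lemma~\ref{lem:slide} with $q=K$. In either case we
obtain a reduced tour in which some $(i,K)$ is double and $v_{i,K}$ meets a
horizontal edge, and hence one on each side.

Transform this tour towards $j\in\{i-1,i+1\}$. In the resulting reduced
tour, $(j,K)$ is double and $v_{j,K}$ has no horizontal edge towards aisle
$i$. It therefore has no horizontal edge at all, and (T2) gives
$v_{j,K}\in P$. This holds for both choices of $j$, but $P$ contains at
most one intersection.
\end{proof}

\section{Main Result}
\label{main}

For $s\le t$, let $\gamma_i(s,t)$ be the length of a longest interval of
aisle $i$ between cross-aisles $s$ and $t$ whose interior contains no point
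of $P$. Thus $\gamma_i(s,s)=0$, and $\gamma_i(b-1,b)$ is the \emph{largest
gap} of the subaisle $(i,b)$, including the gaps at its two ends. In
general a gap may pass through a cross-aisle, as in the merged subaisles of
\cite{deterministic}.

Two interior subaisles in adjacent aisles can be written as $(j,p+1)$ and
$(i,q)$ with $1\le p<q\le K-1$. Their \emph{window} is the part of aisles
$i$ and $j$ between cross-aisles $p$ and $q$. We say that they
\emph{conflict} if
\begin{equation}
\label{eq:conflict}
\gamma_i(p,t)+\gamma_j(t,q)<|x_i-x_j|
\qquad\text{for every } t\in\{p,\dots,q\}.
\end{equation}
No other pairs conflict. For two subaisles of the same block,
\eqref{eq:conflict} says that both largest gaps are shorter than the
distance between the aisles, so it does not matter which aisle is called
$i$. Reflecting the warehouse from front to back preserves conflicts and
interchanges the roles of $i$ and $j$.

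\begin{thm}[Exclusion from conflict-free sets]
\label{thm:main}
In a rectangular warehouse with at least two non-empty aisles, let $S$ be a
set of subaisles no two of which conflict. Then some minimal tour has no
double subaisle in $S$ and no double boundary subaisle.
\end{thm}

\begin{proof}
Among the reduced tours, choose $T$ with the fewest double subaisles in
$S$. By Lemma~\ref{lem:boundary}, all its double subaisles are interior.
Suppose that some $(i,q)\in S$ is double. We find a member of $S$ that
conflicts with it.

\paragraph{Step 1: A second member of $S$.}
By Lemma~\ref{lem:run}, the run containing $(i,q)$ meets a horizontal edge.
After a reflection if necessary, this edge is $v_{i,p}v_{j,p}$ with $p<q$.
Lemma~\ref{lem:slide} gives a reduced tour $T_q$ in which the double
subaisles $(i,p+1),\dots,(i,q)$ are replaced by $(j,p+1),\dots,(j,q)$. By
the choice of $T$, some $(j,b)$ with $p<b\le q$ belongs to $S$.

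Replace $T$ by $T_{b-1}$ and $p$ by $b-1$. The hypotheses of
Lemma~\ref{lem:slide} still hold, and now $(j,p+1)$ and $(i,q)$ are both
interior members of $S$. From here on we use only these facts.

\paragraph{Step 2: The two members conflict.}
Put $d=|x_i-x_j|$ and fix $t\in\{p,\dots,q\}$. Add to $T$ one copy of
$v_{i,t}v_{j,t}$ and one copy of $v_{i,q}v_{j,q}$, and move one copy of
each of $(i,t+1),\dots,(i,q)$ across to aisle $j$. If $t<q$, this changes
multiplicities by one around a rectangle. If $t=q$, it adds two copies of
one edge. The result is a tour of length $|T|+2d$ with as many double
subaisles as $T$.

In this tour, aisle $i$ is doubled between cross-aisles $p$ and $t$, and
aisle $j$ is doubled between $t$ and $q$. The tour also contains the walk
\[
W:\quad v_{i,p}\to v_{j,p}\to v_{j,t}\to v_{i,t}\to v_{i,q}\to v_{j,q},
\]
which visits the ends of both doubled stretches and uses no edge of either.

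Delete both copies of an interval attaining $\gamma_i(p,t)$ from the first
stretch, and both copies of an interval attaining $\gamma_j(t,q)$ from the
second (Fig.~\ref{fig:slide}(c)). These intervals end at vertices of $G$.
Any vertex inside one of them is an intersection that is not in $P$ and, by
Lemma~\ref{lem:slide}(ii), meets no horizontal edge. We discard such
vertices. What remains of each stretch is attached to $W$, and all degrees
are still even. We have therefore obtained a tour $\widehat T$ with
\[
|\widehat T|=|T|+2\bigl(d-\gamma_i(p,t)-\gamma_j(t,q)\bigr).
\]
Since $p<q$, at least one deleted interval has positive length, so
$\widehat T$ has fewer double subaisles than $T$. As $T$ is reduced, it
follows that $|\widehat T|>|T|$. This proves \eqref{eq:conflict} for every
$t$, contrary to the assumption on $S$.
\end{proof}

Taking $S$ to be the set of all subaisles extends the two-block consequence
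of Theorem~\ref{thm:boundary} to any number of blocks.

\begin{cor}
\label{cor:sparse}
Suppose that at least two aisles are non-empty, and that no interior block
has two neighboring subaisles whose largest gaps are both shorter than the
distance between them. Then some minimal tour has no double subaisle. The
condition on gaps holds if, for every interior block $b$ and every two
adjacent aisles $i,j$, one of $(i,b)$ and $(j,b)$ contains fewer than
$\lfloor h_b/|x_i-x_j|\rfloor$ pick locations.
\end{cor}

\begin{proof}
If $(j,p+1)$ and $(i,q)$ conflict, then the cases $t=p$ and $t=q$ of
\eqref{eq:conflict} show that every gap in their window is shorter than
$|x_i-x_j|$. The hypothesis therefore rules out all conflicts. For the last
assertion, a subaisle of block $b$ with $n$ pick locations has a gap of
length at least $h_b/(n+1)$.
\end{proof}

We turn to the converse. The construction surrounds a window with items
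that force the picker to change aisles inside it
(Fig.~\ref{fig:forced}). Its proof shows that extra horizontal travel then
costs more than the gaps it allows the picker to skip.

\begin{thm}[Forced double traversals]
\label{thm:forced}
Let $j,i,k$ be three consecutive aisles, with $i$ in the middle, and let
$1\le p<q\le K-1$. Suppose that all items lie in these aisles, in blocks
$p,\dots,q+1$, and that the following hold for some numbers $g_p$ and
$g_{q+1}$.
\begin{itemize}
\item[(a)] In block $p$, aisles $i$ and $k$ have largest gap at most $g_p$.
Aisle $j$ has exactly one item there, at distance $c_p\le g_p$ from
cross-aisle $p$.
\item[(b)] In block $q+1$, aisles $j$ and $k$ have largest gap at most
$g_{q+1}$. Aisle $i$ has exactly one item there, at distance
$c_{q+1}\le g_{q+1}$ from cross-aisle $q$.
\item[(c)] We have $\lambda<\delta$, where
\begin{align*}
\lambda&=\max_{p\le t\le q}
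 \bigl(\gamma_i(p,t)+\max\{\gamma_j(t,q),\gamma_k(t,q)\}\bigr),\\
\delta&=\min\{|x_i-x_j|,\ |x_i-x_k|,\ h_p-2g_p,\ h_{q+1}-2g_{q+1}\}.
\end{align*}
\end{itemize}
Let the depot be at the front or back end of aisle $k$, or of an aisle on
the far side of $k$ from $i$. Then in every minimal tour at least one of
$(j,p+1)$ and $(i,q)$ is double.
\end{thm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick, font=\small,
  dbl/.style={double, double distance=3pt}]
\fill[gray!20] (-0.3,1.3) rectangle (1.9,3.1);
\foreach \y in {0,1.3,3.1,4.4}{
  \draw[gray,thin,dotted] (-0.4,\y)--(3.6,\y);}
\node[left] at (-0.5,0) {$p-1$};
\node[left] at (-0.5,1.3) {$p$};
\node[left] at (-0.5,3.1) {$q$};
\node[left] at (-0.5,4.4) {$q+1$};
\node at (0,-0.35) {$j$};
\node at (1.6,-0.35) {$i$};
\node at (3.2,-0.35) {$k$};
\draw[dbl] (1.6,1.3)--(1.6,3.5);
\draw[dbl] (0,1.3)--(0,0.9);
\draw (3.2,0)--(3.2,4.4)--(0,4.4)--(0,1.3)--(1.6,1.3)--(1.6,0)--cycle;
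\fill (1.6,3.5) circle (3pt);
\fill (0,0.9) circle (3pt);
\end{tikzpicture}
\caption{The tour $T^*$ in the proof of Theorem~\ref{thm:forced}, with the
window shaded. The dots are the two lone items in conditions (a) and (b).
The other items lie along the vertical lines.}
\label{fig:forced}
\end{figure}

\begin{proof}
We ignore the depot until Step 5. Let $\Omega$ be the rectangle bounded by
aisles $j,k$ and cross-aisles $p-1,q+1$. Let $\pi$ move each point of the
warehouse to the nearest point of $\Omega$. This map fixes the items and
sends closed routes to closed routes. It removes the vertical travel above
and below $\Omega$ and the horizontal travel to either side of $\Omega$,
and preserves the length of all other travel. Hence every minimal tour
through the items lies in $\Omega$.

Let $T^*$ consist of the cycle with corners
\[
v_{k,p-1},\quad v_{k,q+1},\quad v_{j,q+1},\quad v_{j,p},\quad v_{i,p},
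\quad v_{i,p-1},
\]
a doubled path from $v_{j,p}$ down to the lone item of $(j,p)$, and a
doubled path from $v_{i,p}$ up to the lone item of $(i,q+1)$. This is a
tour through the items, and
\[
|T^*|=2|x_j-x_k|+4(y_q-y_p)+2(h_p+c_p)+2(h_{q+1}+c_{q+1}).
\]
We compare it with an arbitrary minimal tour $T$ through the items.

\paragraph{Step 1: A lower bound on $|T|$.}
Let $R$ be the number of horizontal edges of $T$. By (T1), a positive even
number of them join aisle $i$ to each of $j$ and $k$. Thus $R$ is even,
$R\ge4$, and the horizontal length of $T$ is at least
$2|x_j-x_k|+\delta(R-4)$.

Call block $q+1$ \emph{regular} if aisles $j$ and $k$ are single there and
the edge above the lone item is unused. Write $h,g,c$ for
$h_{q+1},g_{q+1},c_{q+1}$. Since $\delta>0$, we have $c\le g<h/2$. If the
block is regular, it contributes vertical length $2h+2c$. Otherwise, as the
number of single subaisles in a block is even, there are three cases.
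\begin{itemize}
\item No subaisle is single. The contribution is at least $4(h-g)+2c$.
\item Aisle $i$ and one other aisle are single. It is at least
$2h+2(h-g)$.
\item Aisles $j$ and $k$ are single and the edge above the lone item is
doubled. It is at least $2h+2(h-c)$.
\end{itemize}
Each bound is at least $2h+2c+2(h-2g)\ge 2h+2c+2\delta$. Similarly, call
block $p$ regular if aisles $i$ and $k$ are single there and the edge below
the lone item is unused. The same estimates apply to it. Let $I$ be the
number of these two blocks that are not regular.

Let $U$ be the total length of the unused edges of the three aisles between
cross-aisles $p$ and $q$. Consider a height between $y_p$ and $y_q$ at which
there is no vertex. By (T1), $T$ crosses this height at least twice, and at
least four times if it uses all three aisles there. The vertical length of
$T$ between these cross-aisles is therefore at least $4(y_q-y_p)-2U$.
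Adding the estimates gives
\begin{equation}
\label{eq:lower}
|T|\ge|T^*|+2\delta N-2U,
\qquad\text{where } N=\frac R2-2+I\ge0.
\end{equation}

\paragraph{Step 2: Counting the skipped intervals.}
The vertices and vertical edges of $T$ in one aisle form disjoint closed
intervals, some of which may be points. Call these \emph{pieces}, and call
the open interval between two consecutive pieces of an aisle a \emph{hole}.
By (T1), each piece meets at least two horizontal edges.

Fix $t\in\{p,\dots,q\}$. Let $A_t$ be the set of pieces of aisles $j$ and
$k$ that lie directly below a hole and strictly below height $y_{t+1}$. Let
$B_t$ be the set of pieces of aisle $i$ that lie directly above a hole and
strictly above height $y_t$. We claim that
\begin{equation}
\label{eq:count}
|A_t|+|B_t|\le\frac R2-1.
\end{equation}
The horizontal edges meeting $A_t$ are on cross-aisles numbered at most
$t$, and those meeting $B_t$ are on cross-aisles numbered at least $t+1$.
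Every horizontal edge has one end in aisle $i$ and the other in aisle $j$
or $k$. Hence these pieces meet at least $2|A_t|+2|B_t|$ distinct
horizontal edges.

Now let $X$ be the union of the pieces in $A_t$ and the pieces of aisle $i$
outside $B_t$. An edge meeting $A_t$ has both ends in $X$, and an edge
meeting $B_t$ has neither end in $X$. The set $X$ contains the lowest piece
of aisle $i$ but not the highest piece of aisle $j$. By (T1), at least two
further horizontal edges leave $X$. This proves \eqref{eq:count}.

\paragraph{Step 3: The bound $U\le\lambda N$.}
For a hole $J$, let $\ell(J)$ be the length of its part between heights
$y_p$ and $y_q$. Each of the three aisles has items below $y_p$ and above
$y_q$, so $U=\sum_J\ell(J)$. Holes contain no items, so $\ell(J)\le\lambda$.

For $0<\sigma<\lambda$, let $n(\sigma)$ be the number of holes in aisle $i$
with $\ell(J)>\sigma$, plus the number of holes in aisles $j$ and $k$ with
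$\ell(J)>\lambda-\sigma$. Each hole is counted for a set of values of
$\sigma$ of measure $\ell(J)$, so
\[
U=\int_0^\lambda n(\sigma)\,d\sigma .
\]
It remains to show that $n(\sigma)\le N$. Choose the largest
$t\in\{p,\dots,q\}$ with $\gamma_i(p,t)\le\sigma$. It exists because
$\gamma_i(p,p)=0$.

A counted hole in aisle $i$ must extend above $y_t$, so the piece directly
above it is in $B_t$. A counted hole in aisle $j$ or $k$ must extend below
$y_{t+1}$. This is clear if $t=q$. If $t<q$, it follows from
\[
\max\{\gamma_j(t+1,q),\gamma_k(t+1,q)\}
\le\lambda-\gamma_i(p,t+1)<\lambda-\sigma .
\]
The piece directly below such a hole is thus in $A_t$. Different holes give
different pieces, so $n(\sigma)\le R/2-1$ by \eqref{eq:count}. If block
$q+1$ is not regular, this is at most $N$.

If block $q+1$ is regular, then $v_{j,q+1}$ has vertical degree one, so a
horizontal edge joins it to $v_{i,q+1}$. The latter vertex is a piece in
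$B_t$. The hole below it has $\ell(J)=0$ and was not counted. Hence
$n(\sigma)\le R/2-2\le N$ in this case too.

\paragraph{Step 4: One of the two subaisles is double.}
By \eqref{eq:lower} and Step 3,
\[
|T|\ge|T^*|+2(\delta-\lambda)N.
\]
Since $T$ is minimal and $\lambda<\delta$, we have $N=0$, and $T^*$ is also
minimal. Thus $R=4$, $U=0$, and blocks $p$ and $q+1$ are both regular. As
$U=0$, each of $(j,p+1)$ and $(i,q)$ is single or double. If both were
single, the five vertices
\[
v_{k,p-1},\quad v_{j,p},\quad v_{i,q},\quad v_{j,q+1},\quad v_{k,q+1}
\]
would all have odd vertical degree, so each would meet a horizontal edge.
No horizontal edge joins two of them. This would give $R\ge5$, a
contradiction.

\paragraph{Step 5: The depot.}
Let $\Delta$ be the rectilinear distance from the depot to $\Omega$. The
nearest point of $\Omega$ is $v_{k,p-1}$ or $v_{k,q+1}$, and both lie on
$T^*$. Any minimal tour $\widetilde T$ through the items and the depot
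therefore satisfies
\[
|\pi(\widetilde T)|\le|\widetilde T|-2\Delta\le|T^*|.
\]
The first inequality is strict if $\widetilde T$ visits an aisle on the far
side of $j$ from $i$. Since $T^*$ is minimal for the items, this does not
happen, and $\pi(\widetilde T)$ is also minimal for the items. Consequently
$\widetilde T$ agrees with $\pi(\widetilde T)$ on $(j,p+1)$ and $(i,q)$,
and Step 4 applies.
\end{proof}

When $m\ge3$, any two adjacent aisles have a third aisle $k$ next to one of
them. Given a pair $(j,p+1)$, $(i,q)$, we may assume that $k$ is next to
$i$, because reflection interchanges $i$ and $j$. Theorem~\ref{thm:forced}
allows the depot at either end of aisle $k$, so it can always be placed on
the front cross-aisle of the original warehouse. We use this convention in
the next three proofs.

The first consequence is a complete list of the sets for which
Theorem~\ref{thm:boundary} holds.

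\begin{cor}
\label{cor:all}
Fix any rectangular layout with $m\ge3$ aisles. A set $S$ of subaisles is
excludable for every pick list with at least two non-empty aisles if and
only if no two adjacent aisles both contain an interior member of $S$. If
$m=2$, every set is excludable for every such pick list.
\end{cor}

\begin{proof}
A set satisfying the condition never contains a conflicting pair, so
Theorem~\ref{thm:main} applies. Conversely, let $(j,p+1)$ and $(i,q)$ be
interior members of $S$ in adjacent aisles. Place items as in (a) and (b)
of Theorem~\ref{thm:forced}, with $g_p=g_{q+1}=\varepsilon$. Between
cross-aisles $p$ and $q$, place items in all three aisles so that no gap
exceeds $\varepsilon$. For small $\varepsilon$ we have
$\lambda\le2\varepsilon<\delta$, so $S$ is not excludable.

If $m=2$, Lemmas~\ref{lem:run} and~\ref{lem:slide} show that a double
subaisle of a reduced tour has a single subaisle beside it. Exactly three
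edges would then cross that block, contrary to (T1).
\end{proof}

In particular, for $m\ge3$ and $K\ge3$ it is enough to allow double
traversals in the $(K-2)\lfloor m/2\rfloor$ interior subaisles of the
even-numbered aisles. No smaller set works for all pick lists, since one of
every two neighboring interior subaisles must be allowed.

The second consequence is that, with equal spacing and blocks at least as
long as that spacing, no test that sees only the window can clear a pair
satisfying \eqref{eq:conflict}.

\begin{cor}
\label{cor:local}
Suppose that $m\ge3$, that adjacent aisles are all a distance $d$ apart,
and that $h_b\ge d$ for every block $b$. Let two subaisles conflict for a
pick list whose depot is on the front cross-aisle. Then there is a pick
list with the same items in their window, and a depot somewhere on the
front cross-aisle, for which every minimal tour doubles at least one of the
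two.
\end{cor}

\begin{proof}
Keep only the items in the window, and copy those of aisle $j$ to the same
heights in aisle $k$. Then \eqref{eq:conflict} gives $\lambda<d$. Add items
as in (a) and (b) of Theorem~\ref{thm:forced}, with
$g_p=g_{q+1}=\varepsilon<(d-\lambda)/2$. Then
$\delta\ge d-2\varepsilon>\lambda$.
\end{proof}

In these layouts the number $\lfloor h_b/d\rfloor$ in
Corollary~\ref{cor:sparse} cannot be raised, because that many evenly
spaced items make every gap of a subaisle shorter than $d$.

The last consequence concerns warehouses with fixed storage positions,
where items cannot be placed arbitrarily close together.

\begin{cor}
\label{cor:storage}
Suppose that $m\ge3$, that adjacent aisles are all a distance $d$ apart,
and that all aisles have storage positions at the same finite set of
heights. Let $g_b$ be the largest gap of a subaisle of block $b$ when every
position is picked, and suppose that $h_b\ge d+2g_b$ for every $b$.
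Consider all pick lists with at least two non-empty aisles whose items are
at storage positions and whose depot is on the front cross-aisle. A set $S$
is excludable for all these pick lists if and only if no two of its members
conflict when every position is picked.
\end{cor}

\begin{proof}
Removing items cannot shorten a gap, so it cannot create a conflict.
Sufficiency thus follows from Theorem~\ref{thm:main}. Conversely, let
$(j,p+1),(i,q)\in S$ conflict when every position is picked. Pick all
positions of aisles $j,i,k$ in blocks $p,\dots,q+1$, except that only the
highest position is picked in $(j,p)$ and only the lowest in $(i,q+1)$.
Conditions (a) and (b) of Theorem~\ref{thm:forced} hold, and
$\lambda<d=\delta$.
\end{proof}

For example, suppose in addition that $K\ge3$ and that the positions in each
subaisle are a distance $s$ apart, with the first and last at distance $w$
from the nearest cross-aisle. Put $g=\max\{w,s\}$ and
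$\bar g=\max\{2w,s\}$. For a window spanning $r$ blocks, the maximum over
$t$ of the left side of \eqref{eq:conflict} is
\[
g\quad(r=1),\qquad 2g\quad(r=2),\qquad g+\bar g\quad(r=3),\qquad
2\bar g\quad(r\ge4).
\]
Comparing $d$ with these four numbers determines all the sets in
Corollary~\ref{cor:storage}. In particular, some such pick list needs a
double traversal if and only if $d>g$. When $d>2\bar g$, the sets are
exactly those of Corollary~\ref{cor:all}.

\section{Conclusion}

In a rectangular warehouse with at least two non-empty aisles, double
traversals can be excluded from the boundary subaisles and, at the same
time, from any conflict-free set of interior subaisles. The matching
construction determines, for every layout, the sets that are excludable for
all such pick lists. With three or more equally spaced aisles, long enough
blocks and a depot at the front, it also shows that the conflict condition
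is exact for a prescribed window and for a common pattern of storage
positions.

Two questions remain. A conflict does not mean that the given pick list
needs a double traversal, since that also depends on the picks outside the
window, and we do not give a test for complete pick lists. Nor have we
determined when the tour of Theorem~\ref{thm:main} can also be chosen to
avoid the connecting double edges of \cite{connecting}.

\section*{Declarations}

\paragraph{Data availability}
The results are mathematical and rely on no data or computation.

\begin{thebibliography}{99}

\bibitem{ratliff}
H.~D. Ratliff and A.~S. Rosenthal.
Order-picking in a rectangular warehouse: a solvable case of the traveling
salesman problem.
\emph{Operations Research} 31(3), 507--521 (1983).

\bibitem{roodbergen}
K.~J. Roodbergen and R. de Koster.
Routing order pickers in a warehouse with a middle aisle.
\emph{European Journal of Operational Research} 133(1), 32--43 (2001).

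\bibitem{pansart}
L. Pansart, N. Catusse and H. Cambazard.
Exact algorithms for the order picking problem.
\emph{Computers \& Operations Research} 100, 117--127 (2018).

\bibitem{revenant}
P. Revenant, H. Cambazard and N. Catusse.
A note about a transition of Ratliff and Rosenthal's order picking
algorithm for rectangular warehouses.
\emph{Operations Research Letters} 62, 107325 (2025).

\bibitem{zhang}
K. Zhang and C. Gao.
Improved formulations of the joint order batching and picker routing
problem.
arXiv:2207.05305 (2022).

\bibitem{connecting}
G. Dunn, H. Charkhgard, A. Eshragh and E. Stojanovski.
Double traversals in optimal picker routes for warehouses with multiple
blocks.
\emph{Operations Research Letters} 65, 107397 (2026).

\bibitem{boundary}
G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and A. Eshragh.
Double traversals in boundary subaisles: implications for two-block
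layouts.
arXiv:2512.08235 (2025).

\bibitem{modified}
G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and A. Eshragh.
Modified dynamic programming algorithms for order picking in single-block
and two-block rectangular warehouses.
arXiv:2601.10952 (2026).

\bibitem{formulations}
G. Dunn.
Exact formulations for rectangular-warehouse single-picker routing with
scattered storage in single-block and two-block layouts.
arXiv:2604.27622 (2026).

\bibitem{goeke}
D. Goeke and M. Schneider.
Modeling single-picker routing problems in classical and modern warehouses.
\emph{INFORMS Journal on Computing} 33(2), 436--451 (2021).

\bibitem{deterministic}
G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and A. Eshragh.
Deterministic structure of vertical configurations in minimal picker tours
for rectangular warehouses.
arXiv:2508.00365 (2025).

\end{thebibliography}

\end{document}
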